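# Hardness of Nuclear-Norm Matrix Completion on Random and High-Treewidth Sampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear-norm matrix completion is a standard benchmark for low-rank semidefinite programming, usually with a uniformly random set of observed entries. We show that a random pattern does not make the problem easy when the data are worst-case and the accuracy is inverse-polynomial. Fix any pattern with $n$ rows and columns in total, $m$ entries, and treewidth $\tau$. After polynomial-time preprocessing of the pattern, every feasible box-constrained linear program of size up to about $\tau^2/m$ can be encoded, in nearly linear time, as the observed entries of a rank-four matrix. This matrix is the unique nuclear-norm minimizer, strict complementarity holds, and its missing entries solve the linear program. Without the guarantees on rank, uniqueness and complementarity, the same patterns encode general bounded semidefinite programs. For a uniformly random square pattern with $6n\le m\le n\,\mathrm{polylog}\,n$, both reductions lose only polylogarithmic factors, and the rank-four matrix has polylogarithmic incoherence. At any constant sampling density below one, a separate construction encodes semidefinite programs of size $n^{1-o(1)}$, with no bound on the rank. In every case the data are chosen after the pattern.

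## I. Introduction

Let $\Omega$ be a set of $m$ positions in a matrix with $n$ rows and columns in total. Given values $M_{uv}$ at these positions, nuclear-norm completion is the problem

$$\text{minimize }\|Z\|_*\quad\text{subject to } Z_{uv}=M_{uv}\ \ \forall uv\in\Omega. \tag{MC}$$

We view $\Omega$ as a bipartite graph on the $n$ rows and columns. Then (MC) is equivalent to a semidefinite program (SDP) over the Gram matrix $X$ of $n$ vectors,

$$\text{minimize }\tfrac12\sum_u\|x_u\|^2\quad\text{subject to }\langle x_u,x_v\rangle=M_{uv}\ \ \forall uv\in\Omega. \tag{P}$$

Its dual is

$$\text{maximize }\sum_{uv\in\Omega}Y_{uv}M_{uv}\quad\text{subject to } S=I-Y\succeq0, \tag{D}$$

where $Y$ is symmetric and vanishes outside the edges of $\Omega$. Both problems are strictly feasible, and a feasible pair is optimal exactly when $SX=0$. We write $v^\star$ for the optimal value.

Zhang and Lavaei [1] used (MC) on uniformly random patterns to test a preconditioned interior-point method for sparse low-rank SDPs. They noted that chordal decomposition is unavailable there, because random patterns have large treewidth. Their method exploits low rank and strict complementarity instead, and its bounds contain constants that depend on the instance. This raises a basic question. On a typical pattern, do low rank and strict complementarity make the problem easier by themselves?

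We show that the treewidth which obstructs chordal decomposition also makes room for arbitrary linear programs. On every pattern of treewidth $\tau$, recovering a rank-four matrix to inverse-polynomial accuracy is as hard as solving a bounded linear program of size $\Omega(\tau^2/(m\log^5n))$, even under the promise that (MC) recovers it (Theorem 7). The hardness lies in finding the matrix, so it applies to nonconvex methods as well. With the promise dropped, (MC) is as hard as a general bounded SDP of that size (Theorem 9), and it remains hard on dense random patterns (Theorem 10).

Two restrictions should be kept in mind. The data depend on the pattern. Also, Theorems 7 and 9 use a preprocessing step that takes polynomial time, though it does not depend on the program being encoded.

### A. Assumptions

We reduce from two feasibility problems with integer data:

$$\text{find } y\text{ with } Ay=b,\quad \|y\|_\infty\le1, \tag{LP}$$

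$$\text{find } Q\succeq0\text{ with } A_i\bullet Q=b_i\ \ \forall i,\quad Q_{jj}\le1\ \ \forall j. \tag{SDP}$$

Their *size* is the number of nonzero coefficients, plus the number of equations, plus the length of $y$ or the order of $Q$. Every equation is assumed to have a nonzero coefficient. An *$\epsilon$-solution* may violate each equation by $\epsilon$. If a linear program and its dual have bounded optimal solutions, then their rescaled optimality conditions form a feasible instance of (LP) of proportional size.

A *$\delta$-solution* of (MC) matches the observations to within $\delta$ and has $\|Z\|_*\le v^\star+\delta$. Its singular value decomposition supplies vectors with $Z_{uv}=\langle x_u,x_v\rangle$ and $\frac12\sum\|x_u\|^2=\|Z\|_*$, so we pass freely between the two descriptions.

Our low-rank instances will keep the following promise.

**Assumption 1 (Exact recovery).** Problem (P) has a unique optimal Gram matrix, of rank $k$, and (D) has an optimal $S$ of rank $n-k$.

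The other assumptions of [1], namely Slater's condition and sparsity, hold for every instance of (MC). Our only requirement on the pattern is the following.

**Assumption 2 (Wide pattern).** The treewidth $\tau$ of $\Omega$ and the integer $N\ge1$ satisfy $N\le c_0\tau^2/(m\log^5n)$, where $c_0>0$ is a sufficiently small absolute constant.

Some dependence on $m$ is necessary, because the fully observed pattern has large treewidth and is trivial.

### B. Related work

Earlier work falls into three groups.

The first group gives algorithms. Chordal conversion is fast when the treewidth is small [2]. Spectral preconditioners [1], [3], [4] exploit low rank, with guarantees that depend on the conditioning of the solution; see also [5]. For an incoherent matrix fixed before the pattern is drawn, (MC) recovers the matrix [6], [7], and almost-linear-time algorithms exist [8].

The second group proves hardness of *rank-constrained* completion [9], [10]. These results use specially designed patterns and concern a nonconvex problem. They do not address the convex program (MC), or instances on which it is exact.

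The third group shows that structured convex problems can be as hard as general ones. Truss and two-commodity linear systems are as hard as all linear systems [11], and two-commodity flow is as hard as linear programming [12]. These reductions also build their own graphs. Hardness for a *prescribed* graph in terms of its treewidth is familiar from constraint satisfaction [13]. We know of no earlier result of that kind for (MC), and none for random patterns.

### C. Notations

Let $D\ge2$ be an integer upper bound on $n$, on $1/\epsilon$, and on the absolute values of the data in (LP) or (SDP). We use two small parameters, $r=D^{-a}$ and $\eta=r^{a'}$, where $a$ and $a'$ are large integer constants.

The symbol $K_0$ denotes any quantity bounded by a fixed power of $D$, with exponent independent of $a$ and $a'$. The symbol $K$ denotes any quantity bounded by a fixed power of $1/r$, with exponent independent of $a'$. Both may change from line to line. Only finitely many such quantities occur. We may therefore choose $a$ so that every $K_0r^{1/2}$ is at most $\epsilon/100$, and then $a'$ so that every $K\eta^{1/8}$ is at most $\epsilon/100$.

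## II. Layouts in a Sampling Pattern

Let $H$ be a multigraph without loops. We call its vertices *nodes*. A *layout* of $H$ in $\Omega$ consists of a vertex set $B_h$ for each node $h$ and a *link* vertex $\ell_e$ for each edge $e$, all disjoint. The subgraph of $\Omega$ induced on these vertices must consist of exactly the following:

- on each $B_h$, a tree with at least two vertices and maximum degree at most three;
- for each edge $e=hh'$, one edge from $\ell_e$ to $B_h$ and one from $\ell_e$ to $B_{h'}$.

The subgraph must be induced because we cannot choose to leave an entry of $\Omega$ unobserved.

### A. Induced subdivisions

An *induced minor model* of a graph $F$ is a family of disjoint connected vertex sets $C_v$, one for each vertex of $F$, such that two sets are joined by an edge exactly when their vertices are adjacent in $F$. A separator is *balanced* if each component left by its removal has at most two thirds of the vertices.

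**Proposition 1** (Korhonen and Lokshtanov [14]). *A randomized polynomial-time algorithm, given graphs $G$ and $F$, returns either an induced minor model of $F$ in $G$, or a balanced separator of $G$ of size*

$$O\Big(\log|V(G)|\cdot\sqrt{(|V(F)|+|E(F)|)\,|E(G)|}\Big).$$

In a bipartite graph, a standard cleaning argument turns such a model into a subdivision.

**Lemma 2.** *Let $U$ have all degrees equal to two or three, and let $F$ be $U$ with every edge subdivided three times. From an induced minor model of $F$ in $\Omega$, one can find in polynomial time an induced subgraph that is a subdivision of $U$ with every edge subdivided at least once.*

*Proof.* For each edge $vv'$ of $U$, consider the union of its three intermediate sets. In it, take a shortest path from a neighbor of $C_v$ to a neighbor of $C_{v'}$. This path is induced and has at least three vertices, and only its ends have neighbors in $C_v\cup C_{v'}$. Paths of different edges are disjoint and nonadjacent.

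For each $v$, add to $C_v$ the first two vertices of every incident path. Call the second vertices terminals. They have degree one in the resulting induced subgraph. Keep a minimal connected induced subgraph containing them. With two terminals, this is a path.

With three terminals, minimality shows that it consists of an induced path $P$ between two terminals and an induced path from the third, of which only the last vertex has neighbors on $P$. Suppose this vertex had several neighbors on $P$. The first and last of them are nonadjacent, since $\Omega$ has no triangles. The vertices between them could then be deleted, contradicting minimality. So the subgraph is a subdivided star with the terminals as leaves. These pieces and the paths form the required subdivision. ∎

### B. One subdivision for all programs

**Lemma 3.** *Fix a constant $C$, and let Assumption 2 hold with $c_0$ small enough in terms of $C$. After randomized polynomial-time preprocessing of $(\Omega,N)$, a layout of any $H$ with at most $CN$ nodes and $CN$ edges can be found in $n\,\mathrm{polylog}\,n$ time. Any four specified nodes can be given trees containing at least $N$ rows and $N$ columns each.*

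*Proof.* Let $W$ be the least power of two above $(3C+4)N$. The Beneš network [15, Sec. 3.2] has $W$ inputs, $W$ outputs, $O(W\log W)$ vertices, and in- and out-degrees at most two. It realizes any one-to-one assignment of inputs to outputs by vertex-disjoint paths, which can be found in $O(W\log W)$ time.

Split each network vertex into two adjacent vertices, one for the incoming and one for the outgoing edges. Add a path on $2W$ vertices, and join its $j$-th consecutive pair to the $j$-th input and the $j$-th output. The resulting graph $U$ has degrees two and three, and $O(N\log n)$ vertices.

Apply Proposition 1 to $\Omega$ and the graph $F$ of Lemma 2. Whenever a separator is returned, recurse on the remaining components. If no model were found, the separators would give a tree decomposition of width $O(\log^{5/2}n\,\sqrt{Nm})<\tau$. So a model is found, and Lemma 2 gives an induced subdivision of $U$. This completes the preprocessing.

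Given $H$, assign each node $h$ an interval of $\deg h+1$ pairs on the added path, with $N$ more pairs for each specified node. For each edge $hh'$, route a path from a private input of $h$ to a private output of $h'$. Keep only the subdivided intervals and routes. Every unused edge of $U$ loses an interior vertex, so the kept subgraph is induced. Choose an interior vertex of each route as its link, and attach the two remaining parts of the route to their intervals. ∎

## III. Encoding a Linear Program

### A. The main idea

We choose the observations so that each tree behaves as one unit vector, and each link behaves as a weak spring between two such vectors.

Give every edge $e=hh'$ of $H$ an orientation, a *stiffness* $s_e\in[1,r^{-3}]$, and a *rest value* $c_e\in[-1,1]$. For a tree vertex $u$, let $\alpha_u$ be the square root of its degree within its tree. Set

$$M_{uv}=\alpha_u\alpha_v\ \text{ on tree edges},\qquad M_{u\ell_e}=\eta s_e\alpha_u,\qquad M_{v\ell_e}=\eta s_ec_e\alpha_v, \tag{1}$$

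where, in the last two formulas, $u\in B_h$ and $v\in B_{h'}$ are the neighbors of $\ell_e$. Set all other observations to zero. Each of those involves a vertex outside the layout. Define

$$v_0=\sum_h|E(B_h)|+\frac{\eta^2}{2}\sum_es_e^2 .$$

For unit vectors $z_h$ indexed by the nodes, write $t_e=\langle z_h,z_{h'}\rangle$.

**Lemma 4.** *The data (1) have the following properties.*

*(a) Suppose unit vectors $z_h$ satisfy $t_e=c_e$ or $|t_e|<1$ for every $e$. Then*

$$v^\star\le v_0+\frac{\eta^2}{2}\sum_{e:\,t_e\ne c_e}s_e^2\,\frac{(t_e-c_e)^2}{1-t_e^2}.$$

*(b) Suppose vectors $x_u$ violate each constraint by at most $\eta^3$ and cost at most $v_0+\eta^2B$, where $B\le n$. Then there are unit vectors $z_h$ with $\|x_u-\alpha_uz_h\|\le K\eta$ for $u\in B_h$, and*

$$\tfrac12\sum_es_e^2(t_e-c_e)^2\le B+K\eta. \tag{2}$$

*Moreover, $\|x_{\ell_e}\|\le K\eta$, and*

$$\langle x_{\ell_e},z_h\rangle=\eta s_e+O(K\eta^2),\qquad\langle x_{\ell_e},z_{h'}\rangle=\eta s_ec_e+O(K\eta^2). \tag{3}$$

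*Proof.* For (a), take $x_u=\alpha_uz_h$ on the trees, zero outside the layout, and

$$x_{\ell_e}=\eta s_e\Big[z_h+\frac{c_e-t_e}{1-t_e^2}(z_{h'}-t_ez_h)\Big],$$

omitting the second term when $t_e=c_e$. These vectors are feasible and have the stated cost.

For (b), put $\hat x_u=x_u/\alpha_u$. On each tree,

$$\tfrac12\sum_u\|x_u\|^2=\sum_{uv}\langle\hat x_u,\hat x_v\rangle+\tfrac12\sum_{uv}\|\hat x_u-\hat x_v\|^2,$$

and each inner product on the right is within $\eta^3$ of one. The cost bound therefore gives

$$\tfrac12\sum_{\text{tree edges}}\|\hat x_u-\hat x_v\|^2+\tfrac12\sum_e\|x_{\ell_e}\|^2\le\eta^2\Big(B+\tfrac12\sum_es_e^2\Big)+n\eta^3. \tag{4}$$

So the links have norm at most $K\eta$. Within a tree, the vectors $\hat x_u$ are within $K\eta$ of each other and have norm $1+O(K\eta)$. Normalize one of them to obtain $z_h$. The link constraints now give (3).

The vector $z_{h'}-t_ez_h$ is orthogonal to $z_h$ and has norm at most one. Bessel's inequality and (3) give

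$$\|x_{\ell_e}\|^2\ge\eta^2s_e^2\big(1+(c_e-t_e)^2\big)-K\eta^3.$$

Substituting into (4) proves (2). ∎

To obtain rational data, set $\delta=\eta^3/(2m)$ and round each nonzero entry of (1) to within $\delta$. This changes $v^\star$ by at most $m\delta$. A $\delta$-solution of the rounded instance thus violates the unrounded constraints by at most $\eta^3$, and exceeds the unrounded optimum by at most $\eta^3$. From now on, the instance is the rounded one.

### B. From linear equations to springs

We first rewrite (LP) as an incidence system. A *point* $q$ has a fixed unit direction $d_q\in\mathbb R^2$ and an unknown $w_q\in\mathbb R$. A *line* $p$ has an unknown $\xi_p\in\mathbb R^2$. The equations are

$$\xi_p^Td_q=w_q\ \text{ for incident }p,q,\qquad w_q=\beta_q\ \text{ for fixed points }q. \tag{5}$$

Create one point for each variable $y_j$, and one point $o$ fixed to zero, all with direction $(0,1)$. For each equation $a_1y_{j_1}+\dots+a_ly_{j_l}=\beta$ of (LP), create points $\sigma_0,\dots,\sigma_l$ with direction $(1,0)$. Fix $\sigma_0$ to $0$ and $\sigma_l$ to $\beta$. For each $i\le l$, add:

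- a point $\theta_i$ with direction $(1,a_i)/\sqrt{1+a_i^2}$;
- a line incident to $\sigma_{i-1}$, $y_{j_i}$ and $\theta_i$;
- a line incident to $\sigma_i$, $o$ and $\theta_i$.

Identifying each point with its unknown, the two lines say that $\sigma_{i-1}+a_iy_{j_i}$ and $\sigma_i$ both equal $\theta_i\sqrt{1+a_i^2}$. Hence, if (5) holds to within $\epsilon'$, then $\|Ay-b\|_\infty\le K_0\epsilon'$.

Let $R_h=1$ for the variable points, and $R_h=2D^2$ for all other points and lines. Every solution of (LP) extends to a solution of (5) with $|w_q|\le R_q$ and $\|\xi_p\|\le R_p$.

The nodes of $H$ are the points, the lines, and four *anchors* numbered $0,1,2,3$. With $\kappa_h=\sqrt{1-r^2R_h^2}$, its edges are as follows.

| Kind | Ends | Rest value | Stiffness |
|---|---|---|---|
| pin | two anchors | $0$ | $r^{-3}$ |
| pin | line $p$, anchor $0$ | $\kappa_p$ | $r^{-3}$ |
| pin | point $q$, anchor $i\in\{1,2\}$ | $\kappa_qd_{q,i}$ | $r^{-3}$ |
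| bar | incident $p$ and $q$ | $0$ | $r^{-1}$ |
| bar | fixed point $q$, anchor $0$ | $-r\beta_q$ | $r^{-1}$ |
| weight | each point or line, anchor $3$ | $1$ | $1$ |

The pins confine each vector to a sphere of radius about $rR_h$, which enforces the box constraints. The bars enforce (5). The weights pull every vector in one common direction, which will eliminate all further dimensions.

An instance of size at most $N$ gives $O(N)$ nodes and edges. We lay out $H$ by Lemma 3, with the anchors as the specified nodes.

**Lemma 5.** *Let (LP) be feasible. Then Lemma 4(b) applies to every $\delta$-solution, and there are orthonormal vectors $f_0,\dots,f_3$ such that:*

1. *every pin has $|t_e-c_e|\le K_0r^3$, and every anchor has $\|z_i-f_i\|\le K_0r^3$;*
2. *every other node has $|\langle z_h,f_3\rangle|\le K_0r$;*
3. *every bar has $|t_e-c_e|\le K_0r^{3/2}$;*
4. *the values $-\langle z_q,f_0\rangle/r$ at the variable points form a vector $y$ with $\|y\|_\infty\le1+K_0r$ and $\|Ay-b\|_\infty\le K_0r^{1/2}$.*

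*Proof.* We first bound the optimal value. Take a solution of (5) within the bounds $R_h$. Let the anchors be orthonormal vectors $f_i$, and set

$$\begin{aligned}z_p&=\kappa_pf_0+r(\xi_{p,1}f_1+\xi_{p,2}f_2)+\gamma_pf_3,\\ z_q&=\kappa_q(d_{q,1}f_1+d_{q,2}f_2)-rw_qf_0+\gamma_qf_3,\end{aligned}$$

where $\gamma_h\in[0,rR_h]$ makes each norm one. All pins and all bars to anchor $0$ are at rest. An incidence bar has $t_e=rw_q(\kappa_q-\kappa_p)+\gamma_p\gamma_q=O(K_0r^2)$. A weight has $(t_e-1)^2/(1-t_e^2)\le1$.

Let $\nu$ be the number of points and lines. By Lemma 4(a) and the rounding estimate, Lemma 4(b) applies to any $\delta$-solution with $B=\nu/2+K_0r^2+\eta$. For the resulting vectors $z_h$,

$$\tfrac12\sum_es_e^2(t_e-c_e)^2\le\nu/2+r. \tag{6}$$

This bounds the pins as claimed. In particular, the Gram matrix of the anchors is $I+O(K_0r^3)$. Orthonormalizing them gives the vectors $f_i$ of the statement, and proves part 1.

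The pins also give

$$\begin{aligned}z_p&=\kappa_pf_0+\zeta_p+O(K_0r^3),&&\zeta_p\perp f_0,\\ z_q&=\kappa_q(d_{q,1}f_1+d_{q,2}f_2)+\zeta_q+O(K_0r^3),&&\zeta_q\perp f_1,f_2.\end{aligned} \tag{7}$$

Since these are unit vectors, $\|\zeta_h\|^2=r^2R_h^2+O(K_0r^3)$. Thus $\|\zeta_h\|\le r(R_h+K_0r)$, which proves part 2.

Each weight therefore contributes at least $1/2-K_0r$ to (6). This leaves at most $K_0r$ for the bars, which proves part 3.

Finally, define $\xi_{p,i}=\langle z_p,f_i\rangle/r$ and $w_q=-\langle z_q,f_0\rangle/r$. By (7), $|w_q|\le R_q+K_0r$, and

$$\langle z_p,z_q\rangle=r(\xi_p^Td_q-w_q)+O(K_0r^2),\qquad\langle z_q,z_0\rangle=-rw_q+O(K_0r^3).$$

By part 3, equations (5) hold to within $K_0r^{1/2}$. Part 4 follows. ∎

### C. The solution has rank four

We must show that the optimal rank is exactly four, although the solution itself is unknown. The argument compares forces. A weight of order one, acting on a sphere of radius of order $r$, forces a diagonal term of order $1/r$ in the dual matrix. The bars contribute off-diagonal terms of order only $1/\sqrt r$.

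**Lemma 6.** *If (LP) is feasible, the instance satisfies Assumption 1 with $k=4$.*

*Proof.* Restrict the instance to the layout, and take an optimal pair $(X,S)$ for it. Extending $X$ by zeros and $S$ by the identity gives an optimal pair for the whole instance. Lemma 5 applies to the vectors $x_u$ of $X$, and $SX=0$ says that $x_u=\sum_vY_{uv}x_v$. We show that deleting one vertex from each anchor tree leaves a positive definite principal submatrix of $S$.

*Eliminating the links.* Let $\ell=\ell_e$ have neighbors $u\in B_h$ and $v\in B_{h'}$, so that $x_\ell=Y_{u\ell}x_u+Y_{v\ell}x_v$. Lemma 5 gives $1-t_e^2\ge r^2/4$ for every $e$. Since $\|x_\ell\|\le K\eta$, both coefficients are $O(K\eta)$. Taking inner products with $z_h$ and $z_{h'}$, and using (3), gives

$$(\alpha_uY_{u\ell},\ \alpha_vY_{v\ell})=\frac{\eta s_e}{1-t_e^2}\,(1-t_ec_e,\ c_e-t_e)+O(K\eta^2).$$

The block of $S$ on the links is the identity. Let $T\succeq0$ be its Schur complement, indexed by the tree vertices. Then $\sum_vT_{uv}x_v=0$. Each edge $e$ contributes to $T$ the entry

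$$-Y_{u\ell}Y_{v\ell}=-\frac{\eta^2\phi_e}{\alpha_u\alpha_v}+O(K\eta^3),\qquad\phi_e=s_e^2\,\frac{(1-t_ec_e)(c_e-t_e)}{(1-t_e^2)^2}, \tag{8}$$

and there are no other entries between different trees. We always have $|\phi_e|\le K$. By Lemma 5,

$$\phi_e=(1+t_e)^{-2}=1+O(K_0r)\ \text{ for weights},\qquad|\phi_e|\le K_0r^{-1/2}\ \text{ for bars}. \tag{9}$$

*The block of one tree.* Let $T_h$ be the block of $T$ on $B_h$. Its diagonal entries are $1+O(K\eta^2)$, and its entries on tree edges are $-Y_{uv}\in[-1,1]$. Take the inner product of $\sum_vT_{uv}x_v=0$ with $\alpha_uz_h$. Since $\alpha_u^2$ is the tree degree of $u$, this gives

$$\sum_{v:\,uv\in E(B_h)}(\alpha_u\alpha_vY_{uv}-1)=O(K\eta).$$

On a tree, each edge term is a signed sum of these vertex sums over one side of the edge. Hence $Y_{uv}=1/(\alpha_u\alpha_v)+O(K\eta)$, so $T_h$ is within $K\eta$ of the normalized Laplacian of the tree.

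That Laplacian has kernel spanned by $\alpha=(\alpha_u)$, and its other eigenvalues are $\Omega(n^{-2})$. Deleting one vertex makes all its eigenvalues $\Omega(n^{-2})$. It follows that the least eigenvalue of $T_h$ has an eigenvector $\pi=\alpha+O(K\eta)$. It also follows that $T_h$ with one vertex deleted is at least $I/K$.

*The effect of the weights.* Let $g$ be the vector in the span of $z_0,\dots,z_3$ that is orthogonal to $z_0,z_1,z_2$ and has $\langle g,z_3\rangle=1$. Then $g=f_3+O(K_0r^3)$, so $|\langle z_h,g\rangle|\le K_0r$ for every non-anchor node $h$.

Fix such a node, and put $\psi_u=\langle x_u,g\rangle$ for $u\in B_h$. Take the inner product of $\sum_vT_{uv}x_v=0$ with $\pi_ug$, and sum over $u\in B_h$. By (8),

$$\lambda_{\min}(T_h)\,\pi^T\psi=\eta^2\sum_{e\ni h}\phi_e\langle z_{h'},g\rangle+O(K\eta^3),$$

where $h'$ is the other end of $e$. Edges to anchors $0,1,2$ contribute nothing to the sum. By (9), the weight contributes $1+O(K_0r)$, and the incidence bars contribute $O(K_0r^{1/2})$. The right side is thus at least $\eta^2/2$. Since $\lambda_{\min}(T_h)\ge0$ and $|\pi^T\psi|\le K_0r$, we obtain

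$$\lambda_{\min}(T_h)\ge\frac{\eta^2}{K_0r}. \tag{10}$$

*Assembling the blocks.* Only incidence bars join non-anchor trees. By (8) and (9), their entries have total absolute value at most $K_0\eta^2r^{-1/2}$. With (10), this shows that the block of $T$ on all non-anchor trees is at least $\eta^2I$.

The block on the anchor trees, with one vertex deleted from each, is at least $I/K$. The coupling between these two blocks has norm at most $K\eta^2$. Since $K\eta^4<\eta^2$, the combined matrix is positive definite. Hence $\operatorname{rank}S\ge n-4$.

Every optimal Gram matrix satisfies $SX=0$, so its rank is at most four. Its rank is at least four by Lemma 5(1). Therefore $\operatorname{rank}S=n-4$. If there were two optimal Gram matrices, the line through them would have constant trace and would leave the semidefinite cone. Its last point in the cone would be optimal with rank below four, which is impossible. ∎

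### D. Complexity analysis

Recall that a rank-$k$ matrix has *incoherence* at most $\mu$ if each row of its two orthonormal singular factors has squared norm at most $\mu k$ divided by the number of rows of that factor. Its *condition number* is $\sigma_1/\sigma_k$.

**Theorem 7.** *Let $\Omega$ and $N$ satisfy Assumption 2. After randomized polynomial-time preprocessing of $(\Omega,N)$, the following holds for every feasible instance of (LP) of size at most $N$ and every $\epsilon\in(0,1)$. In $(m+n)\,\mathrm{polylog}\,D$ time, one can compute $O(\log D)$-bit observations on $\Omega$ and an accuracy $\delta=D^{-O(1)}$ such that:*

1. *Assumption 1 holds with $k=4$, and (MC) has a unique minimizer $M$, of rank four;*
2. *$M$ has incoherence and condition number at most $8n/N$;*
3. *rescaling and clipping at most $N$ prescribed entries of any $\delta$-solution, or of any matrix entrywise within $\delta$ of $M$, gives an $\epsilon$-solution of (LP).*

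*Proof.* The layout comes from Lemma 3. Each observation requires a constant number of arithmetic operations and square roots at $O(\log D)$ bits. This gives the running time.

By Lemma 6, the optimal vectors are unique up to rotation and span four dimensions. Every minimizer of (MC) yields optimal vectors, so $M$ is unique.

Write $M=UV^T$, where the rows of $U$ and $V$ are the optimal vectors. Each has norm at most two. Each anchor tree contains at least $N$ rows and $N$ columns, and the anchors are nearly orthonormal. Thus $U^TU$ and $V^TV$ lie between $(N/2)I$ and $4nI$. Consequently $M$ has rank four, its nonzero singular values lie in $[N/2,4n]$, and the rows of its singular factors have squared norm at most $8/N$. This proves parts 1 and 2.

For each variable point $q$, choose a row $u\in B_q$ and a column $v\in B_0$. For either kind of matrix $Z$ in part 3,

$$-\frac{Z_{uv}}{r\alpha_u\alpha_v}=-\frac{\langle z_q,f_0\rangle}{r}+O(K_0r^2).$$

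By Lemma 5(4), clipping these values to $[-1,1]$ gives a vector with residual at most $K_0r^{1/2}\le\epsilon$. ∎

### E. Relation with prior work

Several ingredients are borrowed. Contracting an edge by prescribing a unit correlation is standard in positive semidefinite completion [16]. Certifying the dimension of a configuration by a semidefinite stress matrix goes back to Connelly [17]. The incidence system (5) follows the idea of the two-commodity and truss gadgets in [11], and the graph embedding rests on [14].

The main additional step is Lemma 6. It controls the exact rank of an unknown solution while the forces pass through trees that the pattern imposes on us.

## IV. Encoding a Semidefinite Program

If the rank is unrestricted, the weights are unnecessary and all springs can be at rest.

### A. Wide patterns

**Lemma 8.** *From an instance of (SDP) of size $N$, one can construct in nearly linear time a simple graph $H$, with $O(N)$ nodes and maximum degree three, and rest values $c_e$, such that:*

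1. *if (SDP) is feasible, some unit vectors satisfy $t_e=c_e$ for every $e$;*
2. *any unit vectors with $|t_e-c_e|\le\theta\le1$ for every $e$ determine a $K_0\theta^{1/4}$-solution $Q$, each entry of which is an average of four inner products.*

*Proof.* Create nodes $j^+$ and $j^-$ for each index $j$, and let $Q$ be the Gram matrix of the vectors $(z_{j^+}+z_{j^-})/2$. Then $Q\succeq0$ and $Q_{jj}\le1$. Every such $Q$ arises in this way. Indeed, if $Q$ has Gram vectors $q_j$, take $z_{j^\pm}=q_j\pm\sqrt{1-Q_{jj}}\,f_j$, with new orthonormal directions $f_j$.

Each equation now has the form $\sum_{i=1}^la_i\omega_i=\beta$, where $\omega_i$ is the inner product of two distinct nodes. Let $R=1+|\beta|+\sum|a_i|$. Add $l+1$ pairs of nodes, with inner products $\sigma_0,\dots,\sigma_l$, to hold the scaled partial sums. In the intended solution, each new pair occupies its own orthogonal plane. Edges prescribe $\sigma_0=0$ and $\sigma_l=\beta/R$.

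It remains to impose $\sigma_{i-1}-\sigma_i+(a_i/R)\omega_i=0$. Write this as $\sum_{j=1}^3\beta_j\langle y_j,y_j'\rangle=0$, with $\sum\beta_j^2=1$. Use twelve edges to make the three pairs mutually orthogonal. Add nodes $y,y'$ and prescribe

$$\langle y,y_j\rangle=1/\sqrt3,\qquad\langle y',y_j'\rangle=\beta_j,\qquad\langle y,y'\rangle=0.$$

The intended solution extends by $y=\sum y_j/\sqrt3$ and $y'=\sum\beta_jy_j'$. Conversely, suppose these edges hold to within $\theta'$. Expanding the squares shows that $\|y-\sum y_j/\sqrt3\|^2$ and $\|y'-\sum\beta_jy_j'\|^2$ are $O(\theta')$. So the equation holds to within $O(\sqrt{\theta'})$.

Finally, replace each node by a path of copies, one per incident edge, joined with rest value one. Under errors $\theta$, the copies lie within $K_0\sqrt\theta$ of each other. We may thus take $\theta'=K_0\sqrt\theta$, and summing the partial-sum equations proves part 2. ∎

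**Theorem 9.** *Let $\Omega$ and $N$ satisfy Assumption 2, and preprocess them as above. Given any instance of (SDP) of size at most $N$ and $\epsilon\in(0,1)$, one can compute in $(m+n)\,\mathrm{polylog}\,D$ time rational observations on $\Omega$, a threshold $\bar v$, and $\delta=D^{-O(1)}$ such that:*

1. *if (SDP) is feasible, then $v^\star\le\bar v$;*
2. *any $Z$ that matches the observations to within $\delta$ and has $\|Z\|_*\le\bar v+\delta$ determines an $\epsilon$-solution $Q$. Each entry of $Q$ can be computed to accuracy $\epsilon$ from $O(\log n)$ entries of $Z$.*

*Proof.* Lay out the graph of Lemma 8 with all stiffnesses equal to one. Use the rounded data (1), and set $\bar v=v_0+m\delta$. Part 1 follows from Lemma 4(a).

For part 2, Lemma 4(b) applies with $B=\eta$ and gives $|t_e-c_e|\le K\sqrt\eta$. Lemma 8 then gives a $K\eta^{1/8}$-solution. Each inner product $\langle z_h,z_{h'}\rangle$ is within $K\eta$ of $Z_{uv}/(\alpha_u\alpha_v)$, for any row $u\in B_h$ and column $v\in B_{h'}$. ∎

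### B. Dense random patterns

Assumption 2 gives nothing when $m$ is of order $n^2$. In that regime we represent each node by a *sum* of vectors. The inner product of two sums is prescribed only when an entire block of entries is observed, and this rarely happens by accident.

**Theorem 10.** *Fix $\rho\in(0,1)$, and observe each entry of a square matrix independently with probability $\rho$. There is a constant $C_\rho$ with the following property. For each instance of (SDP) of size at most $n\,2^{-C_\rho\sqrt{\log n}}$, with probability $1-O(1/n)$, observations and parameters satisfying both conclusions of Theorem 9 can be computed in $n^2\,\mathrm{polylog}\,D$ time, without preprocessing.*

*Proof.* Let $H$ be the graph of Lemma 8, with $\nu$ nodes. Put $l=\lceil C\sqrt{\log n}\rceil$, where $C$ is large in terms of $\rho$. Divide the rows, and also the columns, into $\nu$ nearly equal pools.

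Process the nodes in order. For node $h$, choose $l$ rows from its pool that are adjacent to all columns chosen for its earlier neighbors. Then choose $l$ columns from its pool that are adjacent to these rows and to all rows chosen for its earlier neighbors. Candidates succeed independently, each with probability at least $\rho^{4l}$. For large $C_\rho$, a Chernoff bound shows that all choices are possible with probability $1-O(1/n)$.

Label both the $i$-th chosen row and the $i$-th chosen column of $h$ by $(h,i)$. The blocks of equal or adjacent nodes are fully observed. The blocks of nonadjacent nodes have not been examined. For nonadjacent $h,h'$, call $(i,j)$ *free* if the entry $((h,i),(h',j))$ and its transpose are both unobserved. The probability of having no free position is $(1-(1-\rho)^2)^{l^2}\le n^{-3}$. We may therefore assume that every nonadjacent pair has one.

Choose rational $c_e'$ within $\eta/4$ of $(1-\eta)c_e$. Let $J$ be the $l\times l$ all-ones matrix, and put $\Lambda=5n^3/\eta$. Define the symmetric matrix $\bar X$ with the following blocks:

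- $J/l^2+\Lambda(I-J/l)$ on the diagonal;
- $c_e'J/l^2$ on the edges of $H$;
- zero elsewhere.

Take the observations from $\bar X$ on the chosen rows and columns, and set all others to zero. Put $\bar v=\operatorname{tr}\bar X$ and $\delta=\eta$.

Suppose (SDP) is feasible, and let $G$ be the Gram matrix from Lemma 8(1). In $(1-\eta)G+\eta I$, replace the edge entries by $c_e'$. Since degrees are at most three, the result $G'$ is at least $(\eta/4)I$. For each nonadjacent pair, insert $G'_{hh'}$ into $\bar X$ at one free position and its transpose.

The resulting completion has block sums $G'$. It equals $X_1+\Lambda\Pi$, where $\|X_1\|\le n$ and $\Pi$ projects onto the vectors that sum to zero on each block. On vectors that are constant on each block, $X_1$ is at least $\eta/(4n)$. The choice of $\Lambda$ makes the Schur complement nonnegative. So the completion is positive semidefinite, and its nuclear norm is $\bar v$.

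Conversely, let $Z$ be as in Theorem 9(2), with row vectors $x_{h,i}$ and column vectors $x'_{h,i}$. The diagonal of $\bar X$ is observed, so

$$\tfrac12\sum_{h,i}\|x_{h,i}-x'_{h,i}\|^2\le(n+1)\delta.$$

The sums $z_h=\sum_ix_{h,i}$ and $z_h'=\sum_ix'_{h,i}$ therefore differ by at most $K_0\sqrt\eta$. Also, $\langle z_h,z'_{h'}\rangle$ is the sum of a block of $l^2$ entries of $Z$. It equals $1+O(K_0\eta)$ when $h=h'$, and $c_e+O(K_0\eta)$ on an edge. After normalizing the $z_h$, Lemma 8(2) applies with $\theta=K_0\sqrt\eta$. ∎

## V. Consequences for Sparse Random Patterns

Sparse random graphs are known to have linear treewidth [18]. We include a short proof for our sampling model.

**Proposition 11.** *Let $\Omega$ be a uniformly random set of $m\ge6n$ entries of a square matrix. Then $\tau>n/60-1$ with probability at least $1-e^{-n/10}$.*

*Proof.* Suppose $\tau+1\le n/60$. Then some set of at most $n/60$ vertices can be removed so that no component contains more than half of the rows. Group the components into two sides, each containing at most two thirds of the rows. Each side contains at least $30\%$ of the rows, and one side contains at least $48\%$ of the columns. So $\Omega$ misses a rectangle containing at least $14\%$ of all entries. A union bound over rectangles bounds the probability by $2^ne^{-0.14m}\le e^{-n/10}$. ∎

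**Corollary 12.** *Let $\Omega$ be as in Proposition 11, with $m\le c\,n^2/\log^5n$ for a small constant $c>0$. With probability at least $1-e^{-n/10}$, Theorems 7 and 9 hold with $N=\Theta(n^2/(m\log^5n))$, simultaneously for all programs of that size. The rank-four matrices have incoherence and condition number $O((m/n)\log^5n)$.*

Consider the sampling rate $m=25n$ used in [1], and fix $\gamma\ge1$. Suppose that, for every large even $n$, a solver succeeds on at least one percent of the square patterns in the following sense. For all data satisfying Assumption 1 with $k=4$, it returns any $n$ requested entries of a $\delta$-solution. Its running time is $n^\gamma$ times a polynomial in $\log(n/\delta)$ and the bit length of an entry.

Theorem 7 then solves every feasible instance of (LP) in $N^\gamma\,\mathrm{polylog}\,D$ time, given a good pattern and its subdivision as advice. The advice depends only on $N$. For $\gamma=1$, this would be a nearly-linear-time method for sparse linear programming, and in particular for sparse linear equations.

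These hard instances lie close to the classical recovery regime. A matrix of rank $k$ and incoherence $\mu$ that is fixed in advance is recovered from $O(\mu kn\log^2n)$ random entries [7]. Our matrices, which are chosen after the pattern, have $m=\Omega(\mu n/\log^5n)$.

## VI. Conclusion

Every sampling pattern whose treewidth is large compared with $\sqrt m$ can encode arbitrary bounded linear programs in uniquely recoverable, strictly complementary, rank-four completions. Without those guarantees, it can encode arbitrary bounded SDPs. For sparse random patterns, both encodings have nearly linear size. On such patterns, low rank and strict complementarity alone cannot give a high-accuracy solver a better running-time exponent than general linear programming has, up to the advice described above.

These results are consistent with the bounds of [1], whose constants depend on the instance. We have not shown constant-rank hardness on dense random patterns, nor hardness for matrices chosen independently of the pattern. We also do not know whether the rank in Theorem 7 can be lowered, or whether its preprocessing can be done in nearly linear time.
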